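# The NML Regret Determines the Structure of Nonbinary Bayesian Forests

Claude

*Autonomous unpublished manuscript*

The minimum description length (MDL) principle measures the complexity of a model class by its regret, the logarithm of the normalizing sum of the normalized maximum likelihood (NML) distribution. For Bayesian forests with fixed cardinalities, this sum can be computed from the network structure in polynomial time. In this paper, we ask whether the structure can in turn be recovered from the sum. We prove that it can when every variable has at least three values: two forests have the same regret at all large sample sizes only if their model classes coincide up to a renaming of the outcomes. For trees on a given set of variables, almost every single sample size already suffices. We treat multinomial and naive Bayes models first, and then general forests.

## 1. INTRODUCTION

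Dependencies between discrete variables, such as the positions of a DNA motif, are often modeled by a *Bayesian forest*, a Bayesian network in which each node has at most one parent. Choosing between forests requires a measure of their complexity. In the MDL framework [1, 2], this measure comes from the NML distribution [3]. The maximized likelihood is summed over all samples of size $n$, and the logarithm of the sum, called the *regret*, is charged as a penalty.

How much does this penalty remember about the forest? Its usual substitutes remember little. All trees on $m$ variables with $K$ values each have the same number of parameters, so BIC penalizes them equally, and so does the quotient NML criterion [4]. The exact sum is finer. For four ternary variables and $n=2$, it equals $1275.75$ for the chain and $1366.875$ for the star.

We show that the exact regret remembers everything, provided that all variables have at least three values. The sequence of regrets determines the undirected forest and the cardinality of each node, except that an isolated edge cannot be told apart from one variable with the same joint range (Theorem 6). Moreover, outside a set of sample sizes of logarithmic density zero, no two nonisomorphic trees on the same variables have equal regret (Theorem 7). Binary variables are not covered.

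Earlier work has concentrated on evaluating the regret. A linear-time algorithm for the multinomial was given in [5]. Kontkanen, Wettig, and Myllymäki [6] treated forests by passing messages indexed by frequency vectors, and a faster algorithm appeared in [7]. Markov equivalent networks have the same regret (see, e.g., [4]), and our result is a converse to this fact. The closest work we know is that of Zou and Roos [8], who found numerically that the constant term of the asymptotic regret varies among networks of equal dimension.

The question resembles Stanley's question of whether the chromatic symmetric function distinguishes trees [9]. Our last step adapts the idea of Lovász [10] that homomorphism counts determine a graph. That idea needs freely chosen target graphs, whereas the regret has only the parameter $n$. We create the missing freedom by expanding the normalizing sum, which is a rational number, in powers of suitable primes.

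Section 2 fixes the notation. Sections 3 and 4 deal with multinomial and naive Bayes models, and Section 5 with general forests. Section 6 discusses what remains open. The two longest proofs are in the appendix.

## 2. THE REGRET OF A BAYESIAN FOREST

### 2.1. The normalizing sum

Let $\mathcal G$ be a Bayesian forest whose node $v$ has $K_v$ values. **Throughout the paper, $K_v\ge3$ for all $v$.** The regret is the logarithm of

$$\mathcal C(\mathcal G,n)=\sum_{\mathbf x^n}P\big(\mathbf x^n\mid\hat{\boldsymbol\theta}(\mathbf x^n,\mathcal G)\big).\tag{1}$$

This sum is multiplicative over components. For a single node with $L$ values it is denoted by $\mathcal C_{\rm MN}(L,n)$.

Let $d_v$ be the degree of $v$ when arc directions are ignored. We call $v$ a *leaf* if $d_v=1$ and an *inner node* if $d_v\ge2$. Put

$$a(h)=\frac{h^h}{h!},\qquad b_L(h)=a(h)\,\mathcal C_{\rm MN}(L,h),\tag{2}$$

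with $a(0)=b_L(0)=1$. A function of one integer, applied to a vector or matrix, means the product over the entries. The sum of the entries of $f$ is $|f|$. For frequency vectors $f,f'$, define

$$W(f,f')=\sum_F a(F),\tag{3}$$

where $F$ runs over the nonnegative integer matrices with row sums $f$ and column sums $f'$. For an inner node $v$, let $\Lambda_v$ be the multiset of cardinalities of the adjacent leaves, and put

$$\psi_v(h)=a(h)^{1-d_v}\prod_{L\in\Lambda_v}b_L(h).\tag{4}$$

For a tree $\mathcal T$ with at least three nodes,

$$\mathcal C(\mathcal T,n)=\frac1{a(n)}\sum_{(f_v)}\prod_v\psi_v(f_v)\prod_{vv'}W(f_v,f_{v'}).\tag{5}$$

Here $v$ runs over the inner nodes, $vv'$ over the edges between them, and $f_v\in\mathbb Z_{\ge0}^{K_v}$ has sum $n$.

This is the decomposition behind the algorithm of [6]. We derive it directly, since equation (47) of that paper, as printed, omits the weights of the matrices. In (1), the root columns with frequencies $f$ contribute $a(f)/a(n)$. Given a parent column with frequencies $f$, the child columns producing the table $F$ contribute $a(F)/a(f)$. Whatever the root, each node thus receives a factor $a(f_v)^{1-d_v}$ and each edge a factor $W$. Summing $W(f,f')$ over the frequencies $f'$ of an $L$-valued leaf gives $b_L(f)$, which proves (5).

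### 2.2. Equivalent forests

The same calculation shows that a component consisting of one edge, with cardinalities $K$ and $L$, has the sum $\mathcal C_{\rm MN}(KL,n)$. We *reduce* a forest by replacing each such component with one node of cardinality $KL$.

An *isomorphism* of Bayesian forests ignores arc directions and preserves cardinalities. Two forests are *equivalent* if their reductions are isomorphic. Their model classes then agree up to a renaming of the outcomes, and their regrets agree for every $n$.

### 2.3. Valuations

For a prime $p$, let $\nu$ be the $p$-adic valuation. We write $O(p^z)$ for a number of valuation at least $z$, and call a number of valuation zero a *unit*. We use the bound $\nu(h!)\le h/(p-1)$ and the $p$-adic exponential and logarithm [11].

The *height* of a rational number is the larger of the absolute values of its numerator and denominator in lowest terms. A rational number that is $O(p^z)$ and has height less than $p^z$ must be zero.

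## 3. MULTINOMIAL MODELS

Multinomial sums enter a forest through its leaves and isolated nodes. They satisfy the recurrence [5, 6]

$$\mathcal C_{\rm MN}(L+2,h)=\mathcal C_{\rm MN}(L+1,h)+\frac hL\,\mathcal C_{\rm MN}(L,h),\tag{6}$$

with $\mathcal C_{\rm MN}(1,h)=1$. We also use the classical identity (see, e.g., [12])

$$b_2(h)=\sum_{i=0}^h\frac{h^i}{i!}.\tag{7}$$

Define polynomials by

$$Q_1=0,\qquad Q_2=1,\qquad Q_{L+2}(X)=Q_{L+1}(X)+\frac XL\,Q_L(X),\tag{8}$$

and put $Q_\Lambda=\prod_{L\in\Lambda}Q_L$. For $L\ge2$, the coefficients of $Q_L$ are nonnegative and $Q_L(0)=1$.

**Lemma 1.** *Let $L\ge3$, and let $p>L$ be prime.*

*(a) If $h$ is a positive multiple of $p$, then $b_L(h)\equiv Q_L(h)\equiv1\pmod p$ and*

$$b_L(h)=\exp(h)\big(Q_L(h)+O(p^{3h/4})\big).\tag{9}$$

*(b) If $n\equiv r\pmod p$ and $1\le r<p$, then $\mathcal C_{\rm MN}(L,n)\equiv\mathcal C_{\rm MN}(L,r)\pmod p$.*

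*(c) A multiset $\Lambda$ of integers at least $3$ is determined by its size and $Q_\Lambda$.*

*(d) Suppose that a rational function $R$ with $R(0)=1$ satisfies $R(\alpha X)=\prod_iR(\alpha_iX)^{\pm1}$, where $0<\alpha_i<\alpha$. Then $R=1$.*

*Proof.* (a) By (6), $b_L(h)-Q_L(h)b_2(h)$ is a $p$-integral multiple of $a(h)$. Since $p\ge5$, we have $\nu(h^i/i!)\ge3i/4$. Hence both $a(h)$ and $b_2(h)-\exp(h)$ are $O(p^{3h/4})$. This gives (9), and the congruences follow from $Q_L(0)=1$.

(b) By (7), $\mathcal C_{\rm MN}(2,n)=\sum_{i\ge0}n(n-1)\cdots(n-i+1)/n^i$. Reduce this modulo $p$ and apply (6).

(c) We have $Q_3=1$ and $Q_4=1+X/2$. Suppose that $Q_{L+1}$ has a largest real zero $\xi_{L+1}<0$, and that $Q_L>0$ on $[\xi_{L+1},\infty)$. Then (8) gives $Q_{L+2}(\xi_{L+1})<0$, so $\xi_{L+1}<\xi_{L+2}<0$. By induction, $\xi_4<\xi_5<\cdots$. The largest real zero of $Q_\Lambda$ therefore identifies the largest element of $\Lambda$ above $3$. Divide by the corresponding factor and repeat. The size of $\Lambda$ then gives the number of threes.

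(d) Otherwise, let $\xi$ be a complex zero or pole of $R$ of least modulus. At $X=\xi/\alpha$ the right side is finite and nonzero, and the left side is not. □

## 4. NAIVE BAYES MODELS

A naive Bayes model with at least two leaves is a *star*, that is, a tree with exactly one inner node. We first describe the weight of an arbitrary inner node at special sample sizes.

### 4.1. Multiples of a prime power

Fix $t\ge2$. Let $p>12t$ be a prime exceeding all cardinalities, and let $P=p^e$ with $e\ge1$. For a nonnegative integer vector $\lambda$ with $|\lambda|=t$, put

$$\theta_\lambda=\frac{a(tP)}{a(P\lambda)},\qquad g_v(\lambda)=\theta_\lambda^{\,d_v-1}\,\frac{Q_{\Lambda_v}(P\lambda)}{Q_{\Lambda_v}(tP)}.\tag{10}$$

**Lemma 2.** *The positive rational number $g_v(\lambda)$ is a unit congruent to $(a(t)/a(\lambda))^{d_v-1}$ modulo $p$. Its height is at most $A^P$, with $A$ independent of $p$ and $e$. For $|f|=tP$,*

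$$\frac{\psi_v(f)}{\psi_v(tP)}=\begin{cases}g_v(\lambda)+O(p^{3P/4})&\text{if }f=P\lambda,\\ O(p^{3P/4})&\text{if some entry of $f$ is not divisible by }P.\end{cases}\tag{11}$$

*Proof.* We have

$$\theta_\lambda=\Big(\frac{t^t}{\prod_l\lambda_l^{\lambda_l}}\Big)^P\frac{(P\lambda)!}{(tP)!}.$$

The congruence follows from the theorems of Fermat and Lucas. The height bound holds because the multinomial coefficient is at most $t^{tP}$. The first case of (11) follows from (9), since the exponentials cancel.

In the second case, the entries not divisible by $P$ have total at least $P$ and valuation at most $e-1$. The other positive entries have valuation $e$. Thus $\nu(a(f))\le etP-P$.

Put $\varepsilon=tP/(p-1)\le P/12$. Then $\nu(a(tP))\ge etP-\varepsilon$. Also $\nu(b_L(f))\ge-\varepsilon$, because $b_L(f)$ is a sum of terms $a(F)$ with $|F|=tP$. As $b_L(tP)$ is a unit, the quotient in (11) has valuation at least $(d_v-1)(P-\varepsilon)-d_v\varepsilon\ge P-3\varepsilon\ge3P/4$. □

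### 4.2. Recovering the stars

**Theorem 3.** *Suppose that every component of $\mathcal G$ and $\mathcal G'$ is an isolated node or a star. If their normalizing sums agree for all large $n$, then they are isomorphic.*

*Proof.* Let $N$ be the number of leaves and isolated nodes of $\mathcal G$. Define

$$B_{\mathcal G}(X,\Theta)=\prod_{v\text{ isolated}}Q_{K_v}(2X)\prod_{v\text{ inner}}\Big(K_vQ_{\Lambda_v}(2X)+\binom{K_v}2\Theta^{d_v-1}Q_{\Lambda_v}(X)^2\Big).\tag{12}$$

Take $t=2$ and $\theta=\theta_{(1,1)}=4^P/\binom{2P}P$. Equations (5), (9), and (11) give

$$\mathcal C(\mathcal G,2P)=\Big(\frac{\exp(2P)}{a(2P)}\Big)^N\big(B_{\mathcal G}(P,\theta)+O(p^{3P/4})\big).\tag{13}$$

Fix a large $p$, and let $e$ be large. The last factor is congruent to $B_{\mathcal G}(0,2)>0$, so it is a unit. Comparing valuations shows that both forests have the same $N$. The number $B_{\mathcal G}(P,\theta)-B_{\mathcal G'}(P,\theta)$ is therefore $O(p^{3P/4})$. Its height is at most $A^P$ for some $A$ independent of $p$ and $e$, so it is zero.

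The power of two dividing $\binom{2P}P$ is at most $2P$, so the numerator of $\theta$ is at least $4^P/(2P)$. If $B_{\mathcal G}\ne B_{\mathcal G'}$, the rational root theorem would make this numerator divide a nonzero integer of size polynomial in $P$. Hence $B_{\mathcal G}=B_{\mathcal G'}$.

Dividing by the value at $\Theta=0$, we see that the two forests give the same product

$$\prod_{v\text{ inner}}\big(1+c_v(X)\Theta^{d_v-1}\big),\qquad c_v(X)=\frac{K_v-1}2\,\frac{Q_{\Lambda_v}(X)^2}{Q_{\Lambda_v}(2X)}.\tag{14}$$

For real $X>0$, this product determines the multiset of pairs $(d_v,c_v(X))$. Indeed, its roots of least positive argument come from the factors of largest degree, one from each, and their moduli give the $c_v(X)$. We can remove these factors and repeat.

Some bijection between the inner nodes works for infinitely many $X$, and therefore matches the functions $c_v$. Setting $X=0$ matches the $K_v$. Parts (d) and (c) of Lemma 1 then match the $\Lambda_v$. Finally, $N$ and $B_{\mathcal G}(X,0)$ determine the isolated nodes by Lemma 1(c). □

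## 5. BAYESIAN FORESTS

Call a component *long* if it has at least two inner nodes. The *core* of a forest is the graph induced on the inner nodes of its long components. For a reduced forest, let $E$ be the number of core edges, $\kappa$ the number of components containing an inner node, and $D=\sum_{v\text{ inner}}(d_v-1)$.

### 5.1. A congruence for the normalizing sum

For vectors $\rho,\rho'$ of sum $r$ and for $0\le q\le r$, define

$$V_q(\rho,\rho')=\sum_{\substack{0\le\beta\le\rho,\ 0\le\gamma\le\rho'\\|\beta|=|\gamma|=q}}a(\rho-\beta)\,W(\beta,\gamma)\,a(\rho'-\gamma).\tag{15}$$

This is symmetric in $\rho$ and $\rho'$, and depends only on their multisets of nonzero entries. Put

$$Z_{\mathcal G}(k,r)=\sum_{(\rho_v)}\prod_vK_v\psi_v(\rho_v)\prod_{vv'}\sum_{s=1}^r\frac{s^{k-1}}{a(s)}V_{r-s}(\rho_v,\rho_{v'}),\tag{16}$$

where the products run over the core and $\rho_v\in\mathbb Z_{\ge0}^{K_v-1}$ has sum $r$. For fixed $r$, this is an *exponential sum* in $k$: a rational linear combination of powers $x^{k-1}$ of distinct positive integers $x$. An exponential sum with a nonzero coefficient is nonzero for all large $k$.

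For the center $v$ of a star, put

$$S_v(k,r)=\sum_{i=1}^{K_v-1}\binom{K_v}i\sum_{\substack{j\in\mathbb Z_{>0}^i\\|j|=k}}\Big(\frac{a(k)}{a(j)}\Big)^{d_v-1}\sum_{\substack{\rho\in\mathbb Z_{\ge0}^{K_v-i}\\|\rho|=r}}\psi_v(\rho).\tag{17}$$

**Theorem 4.** *Let $\mathcal G$ be reduced, let $r\ge1$, and let the prime $p$ exceed $r$ and all cardinalities. If $1\le k<p/3$ and $n=kp+r$, then, modulo $p$,*

$$\begin{aligned}&a(n)^\kappa\,a(kp)^D\big((-1)^{k-1}(kp-1)!\big)^E\,\mathcal C(\mathcal G,n)\\&\qquad\equiv Z_{\mathcal G}(k,r)\prod_{v\text{ star center}}S_v(k,r)\prod_{v\text{ isolated}}\mathcal C_{\rm MN}(K_v,r).\end{aligned}\tag{18}$$

The proof is in the appendix. The congruence splits the single parameter $n$ into two parameters, $k$ and $r$. Varying $k$ will let us choose the weights of the core edges.

### 5.2. Recovering the forest

**Theorem 5.** *Let $\mathcal G$ and $\mathcal G'$ be nonisomorphic forests with only long components and with the same $E$. For infinitely many $r$, the exponential sums $Z_{\mathcal G}(\cdot,r)$ and $Z_{\mathcal G'}(\cdot,r)$ are not proportional.*

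This is also proved in the appendix. We can now answer the question of the introduction.

**Theorem 6.** *For Bayesian forests $\mathcal G,\mathcal G'$ whose variables all have at least three values, the following are equivalent:*

1. *$\mathcal C(\mathcal G,n)=\mathcal C(\mathcal G',n)$ for all $n$;*
2. *$\mathcal C(\mathcal G,n)=\mathcal C(\mathcal G',n)$ for all sufficiently large $n$;*
3. *the reductions of $\mathcal G$ and $\mathcal G'$ are isomorphic.*

*Proof.* Only the implication from 2 to 3 remains, and we may assume that the forests are reduced. Denote the right side of (18) by $Y_{\mathcal G}(k,r)$. It is a positive rational number independent of $p$, so it is a unit when $k,r$ are fixed and $p$ is large. Hence

$$\nu\big(\mathcal C(\mathcal G,kp+r)\big)=\kappa k-Dk(p-1)-E(k-1).$$

Taking $k=1,2$ and letting $p$ grow shows that the forests have the same $D$, $\kappa$, and $E$. Then (18) gives $Y_{\mathcal G}(k,r)\equiv Y_{\mathcal G'}(k,r)$ modulo every large prime, so these numbers are equal.

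Now fix $r$, and let $k$ itself be a large prime. In (17), the terms with $i\ge2$ have $k$-adic valuation at least $k-1$, while the term with $i=1$ does not depend on $k$. Thus there are positive rationals $c,c'$, independent of $k$, with

$$c\,Z_{\mathcal G}(k,r)-c'Z_{\mathcal G'}(k,r)\equiv0\pmod{k^{k-1}}.$$

The left side has height at most exponential in $k$, so it vanishes for all large primes $k$. The two exponential sums are therefore proportional for every $r$.

By Theorem 5, the long components of $\mathcal G$ and of $\mathcal G'$ form isomorphic forests. Cancel their normalizing sums and apply Theorem 3 to the rest. □

### 5.3. A single sample size

A set $\mathcal N$ of positive integers has *logarithmic density zero* if $\sum_{n\in\mathcal N,\,n\le x}1/n=o(\log x)$.

**Theorem 7.** *Fix $m\ge3$ variables with at least three values each. For all $n$ outside a set of logarithmic density zero, nonisomorphic Bayesian trees on these variables have distinct regrets.*

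We use two published results. By Szemerédi's theorem [13], for all $z$ and $\varepsilon>0$ there is an $M$ such that any set of more than $\varepsilon M$ among $M$ consecutive integers contains a $z$-term arithmetic progression.

The second is a special case of a theorem of Teräväinen [14, Theorem 1.4]. Let $\chi_x:\mathbb N\to[0,1]$ be multiplicative functions whose averages over $[x,2x]$, along every fixed residue class, tend to the same limit $\eta$ as $x\to\infty$. Draw $n$ from $[x/\log x,x]$ with probability proportional to $1/n$. Then, for fixed $r\ne r'$,

$$\mathbb E\,\chi_x(n-r)\to\eta,\qquad\mathbb E\,\chi_x(n-r)\chi_x(n-r')\to\eta^2.\tag{19}$$

*Proof of Theorem 7.* It suffices to treat one pair $\mathcal G,\mathcal G'$ of nonisomorphic trees. Call $n$ a *tie* if their regrets agree at $n$.

Suppose first that both are stars. Put $S=\sum_v(K_v-1)$. We have $a(h)\asymp e^h(h+1)^{-1/2}$ and $\mathcal C_{\rm MN}(L,h)\asymp(h+1)^{(L-1)/2}$. By (5), a star whose center has $u+1$ values has regret $\frac12(S+u(S-u))\log n+O(1)$. The two centers satisfy $u\ne u'$ and $u+u'<S$, so there are only finitely many ties.

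Otherwise, we may assume $E\ge E'$ and $E\ge1$. Both trees have $\kappa=1$ and $D=m-2$. Put $\Delta_r=Z_{\mathcal G}(\cdot,r)$ if $E>E'$, and $\Delta_r=Z_{\mathcal G}(\cdot,r)-Z_{\mathcal G'}(\cdot,r)$ if $E=E'$. By positivity or Theorem 5, $\Delta_r\ne0$ for infinitely many $r$. By (18), a tie at $n=kp+r$, with $p$ large and $2\le k<p/3$, forces

$$\Delta_r(k)\equiv0\pmod p.\tag{20}$$

Fix such an $r$, let $\Delta_r$ have $z$ terms, and take $M$ from Szemerédi's theorem. For large $p$, (20) cannot hold along a $z$-term progression of difference at most $M$, because the corresponding Vandermonde determinant is a unit. So it holds for at most $\varepsilon M$ of any $M$ consecutive values of $k$. Uniformly for $x/\log x\le y\le x$, the number of ties $n\le y$ for which $n-r$ has a prime factor above $x^{2/3}$ is therefore at most

$$\sum_{x^{2/3}<p\le y}\Big(\frac{\varepsilon y}p+M+1\Big)\le\varepsilon y+o(y).$$

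Since $\varepsilon$ is arbitrary, these ties have probability $o(1)$ under the distribution in (19).

Let $\chi_x$ indicate the integers with no prime factor above $x^{2/3}$. For large $x$, an integer in $[x,2x]$ has at most one such factor. Counting the multiples of each prime in a residue class and using Mertens' theorem verifies the hypothesis of (19), with $\eta=1-\log(3/2)$.

Choose $J$ values of $r$ with $\Delta_r\ne0$. By (19) and Chebyshev's inequality, the probability that $\chi_x(n-r)=1$ for all of them is at most $\eta/(J(1-\eta))+o(1)$. As $J$ is arbitrary, the probability of a tie tends to zero. Covering the integers by consecutive windows $[x/\log x,x]$ completes the proof. □

## 6. CONCLUSION

For variables with at least three values, the sequence of NML regrets is a complete invariant of a Bayesian forest up to equivalence. In particular, the exact regret is not a function of the sample size together with the degree sequence, or with the counts of neighborhoods of any fixed radius. For example, attaching a leaf to a long chain at two nonequivalent positions gives different regrets at almost every sample size, however far those positions are from the ends.

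The results concern exact values and give no useful lower bound on the size of these differences. We have also not settled the binary case. A binary inner node has only one vector $\rho_v$ in (16), and binary leaves escape Lemma 1(c) because $Q_2=Q_3$. Two further questions are whether the exceptional set in Theorem 7 is finite, and whether a version of Theorem 6 holds for general Bayesian networks.

## APPENDIX

## PROOFS OF THEOREMS

### Proof of Theorem 4 (the congruence)

Both sides of (18) are multiplicative over components, and Lemma 1(b) handles isolated nodes. Consider a tree with an inner node. In (5), multiply each node weight by $a(kp)^{d_v-1}$ and each edge weight by $(kp-1)!$.

Since $n<p^2$, the valuation of $a(F)$, for an array of total $n$, is the sum of its entries divisible by $p$ minus $\sum_l\lfloor F_l/p\rfloor$. The subtracted sum is at most $k$. Hence $\nu(b_L(f))\ge-k$, and every scaled edge weight has valuation at least $-1$.

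Call $f$ *full* if its entries divisible by $p$ add up to $kp$. A full vector consists of $i\ge1$ positive multiples $pj_1,\dots,pj_i$ and a remaining vector $\rho$ of sum $r$. By Lemma 1(a) and the theorems of Fermat and Lucas,

$$a(kp)^{d_v-1}\psi_v(f)\equiv\Big(\frac{a(k)}{a(j)}\Big)^{d_v-1}\psi_v(\rho)\pmod p.\tag{A.1}$$

Let $F$ be a table with these row sums. If some cell is a positive multiple of $p$, then $\nu(a(F))\ge p-k>0$. Otherwise, the residues in each of the $i$ distinguished rows add up to at least $p$, so $\nu((kp-1)!\,a(F))\ge i-1$. Thus a scaled edge weight at a full vector is $p$-integral, and it vanishes modulo $p$ if $i\ge2$.

If $f_v$ is not full, then $\nu(a(kp)/a(f_v))\ge p-k$. Even after allowing $-1$ for each incident core edge, the scaled weight of $v$ has valuation at least

$$(d_v-1)(p-k)-d_vk\ge p-3k>0.$$

Only terms in which every $f_v$ is full therefore survive modulo $p$. For a star, (A.1) now gives (17).

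In a long tree, every inner node meets a core edge, so only $i=1$ survives. Thus $f_v$ has the entry $kp$ in one of $K_v$ positions, and its other entries form $\rho_v$. A table with margins $(kp,\rho)$ and $(kp,\rho')$ has a corner entry $kp-s$, and the block outside the first row and column has total $r-s$. Grouping by the margins $\beta,\gamma$ of that block gives

$$W\big((kp,\rho),(kp,\rho')\big)=\sum_{s=0}^ra(kp-s)\,V_{r-s}(\rho,\rho').$$

The term $s=0$ vanishes modulo $p$. For $s\ge1$,

$$(kp-1)!\,a(kp-s)\equiv(-s)^{k-s}(-1)^{s-1}(s-1)!=(-1)^{k-1}\frac{s^{k-1}}{a(s)}.$$

This yields (16) and the sign in (18). □

### Proof of Theorem 5 (the long components)

We need two lemmas. The first shows that combinations of the $V_q$ can imitate arbitrary edge weights. Let $\Omega$ be the set of partitions of $t$, and let $w_{\lambda\mu}=w_{\mu\lambda}$ be indeterminates for $\lambda,\mu\in\Omega$.

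**Lemma 8.** *Fix $t\ge2$ and a prime $p>t$, and write $P=p^e$. There is a finite set $\mathcal Q$ of positive integers with the following property. For all large $e$, there are rational linear forms $y_q(w)$, $q\in\mathcal Q$, such that $U=\sum_qy_qV_q$ satisfies*

$$U(P\lambda,P\mu)=w_{\lambda\mu}\qquad(\lambda,\mu\in\Omega).$$

*Moreover, whenever $|\rho|=|\rho'|=tP$, the coefficients of $U(\rho,\rho')$ have valuation at least $-ce$, with $c$ independent of $e$.*

*Proof.* For a positive rational $x$, define the power series

$$\mathcal E_x(X)=\exp\big((X-x)\log(1-X/x)\big).$$

Let $1\le j\le t$, and let $h\ge1$ be prime to $p$. In $\mathbb Q_p$, write $-h=\omega_h\exp(\tau_h)$, where $\omega_h^{p-1}=1$ and $\nu(\tau_h)\ge1$. For large $e$, the integer $(jP)!\,a(jP-h)$ is the value at $X=P$ of

$$\phi_{j,h}(X)=(-h)^{-h}\omega_h^j\exp(j\tau_hX)\,\mathcal E_{h/j}(X)^j\prod_{i=0}^{h-1}(jX-i).\tag{A.2}$$

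If instead $p$ divides $h$, including $h=0$, that integer is divisible by $p^{P-h}$. For fixed $q$ and large $e$, it follows that

$$(P\lambda)!\,(P\mu)!\,V_q(P\lambda,P\mu)=\Phi_q^{\lambda\mu}(P)+O(p^{P/2}),\tag{A.3}$$

where

$$\Phi_q^{\lambda\mu}=\sum_{|\beta|=|\gamma|=q}W(\beta,\gamma)\prod_l\phi_{\lambda_l,\beta_l}\prod_l\phi_{\mu_l,\gamma_l}\tag{A.4}$$

and all entries of $\beta,\gamma$ are positive and prime to $p$.

We claim that the matrix $(\Phi_q^{\lambda\mu})$, with rows $q\ge1$ and a column for each unordered pair $\{\lambda,\mu\}$, has full column rank. The coefficients of these series lie in a countable field, which we embed in $\mathbb C$. This does not affect the vanishing of minors. Each $\phi_{j,h}$ becomes a nonzero entire function times $\mathcal E_{h/j}^{\,j}$.

The $\mathcal E_x$ are algebraically independent over the field $\mathcal M$ of meromorphic functions on $\mathbb C$. To see this, take a polynomial relation with entire coefficients and continue it along a loop winding $N_x$ times around each point $x$ involved. The monomial $\prod_x\mathcal E_x^{m_x}$ is multiplied by

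$$\prod_x\exp\big(2\pi\mathrm i\,N_xm_x(X-x)\big).$$

For nonreal $X$ near zero, distinct monomials give distinct characters of the integer vector $(N_x)$. Characters are linearly independent, so all coefficients of the relation vanish.

Suppose now that $\sum c_{\lambda\mu}\Phi_q^{\lambda\mu}=0$ for every $q$, with coefficients not all zero. We may take the coefficients in the field $\mathcal K=\mathcal M(\mathcal E_x:x\le x_0)$ for some $x_0$. Among the pairs with $c_{\lambda\mu}\ne0$, choose one with the largest total number of parts. This number exceeds two, since otherwise the relation would involve only the nonzero column $\lambda=\mu=(t)$.

Choose $q$ and a term $(\beta,\gamma)$ of (A.4) such that:

- the ratios $\beta_l/\lambda_l$ and $\gamma_l/\mu_l$ are all distinct and exceed $x_0$;
- the only subcollections of the entries of $(\beta,\gamma)$ with sum $q$ are $\beta$ and $\gamma$.

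Such a choice exists. Since $p$ is odd, we can fix nonzero residues for the entries with $|\beta|\equiv|\gamma|\pmod p$. The conditions then ask only for large entries that avoid finitely many proper hyperplanes in the space $|\beta|=|\gamma|$.

The chosen term contains a monomial of degree $2t$ in the variables $\mathcal E_x$ with $x>x_0$. Consider any term of the relation with the same monomial. By maximality, it has no more factors $\phi$ than the chosen term. So it has exactly one factor for each ratio, and the ratio and its exponent determine that factor $\phi_{j,h}$. The second condition forces these factors to split into the same two groups.

The term therefore belongs to the same pair $\{\lambda,\mu\}$ and equals the chosen term. Hence the monomial has a nonzero coefficient in $\mathcal K$, contradicting algebraic independence. This proves the claim.

Let $\mathcal Q$ index the rows of a nonzero maximal minor. The minor is a nonzero power series converging $p$-adically near zero, so its valuation at $P$ grows at most linearly in $e$. By (A.3), the same holds for the determinant formed from the left sides of (A.3). The entries have valuation bounded below, so the inverse matrix has entries of valuation at least $-c_1e$.

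By Lucas' theorem, $\nu((P\lambda)!)=\nu((tP)!)$. Solving for the $y_q$ thus gives coefficients of valuation at least $2\nu((tP)!)-c_1e$. Since $q!\,((tP)!)^2V_q(\rho,\rho')$ is an integer, the last assertion follows. □

**Lemma 9.** *Let $\Gamma$ be the automorphism group of a finite undirected forest. For nonzero vectors $G_v$ in a rational vector space, one for each node, put*

$$T(G)=\sum_{\sigma\in\Gamma}\bigotimes_vG_{\sigma(v)}.$$

*Then $T(G)\ne0$. If $G'$ is another such family and $T(G')$ is proportional to $T(G)$, then there is a $\sigma\in\Gamma$ such that $G'_v$ is proportional to $G_{\sigma(v)}$ for every $v$.*

*Proof.* Decompose each tree at its central node or edge, and group isomorphic branches and components. This classical construction builds the permutation group $\Gamma$ from the trivial group on one point, using direct products and wreath products with symmetric groups. The assertion holds for one point, so it suffices to check that both operations preserve it.

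For a direct product, $T$ is the tensor product of the two smaller sums, and it determines them up to scalars. For a wreath product, $T$ is the symmetrization of $T_1\otimes\cdots\otimes T_z$, where the $T_i$ are the sums for the blocks. It corresponds to a product of nonzero linear forms $T_1\cdots T_z$ in a polynomial ring. This product is nonzero, and by unique factorization it determines the $T_i$ up to order and scalars. □

We turn to the theorem. Suppose that $Z_{\mathcal G}(\cdot,r)$ and $Z_{\mathcal G'}(\cdot,r)$ are proportional for all large $r$. We construct an isomorphism.

Let $I,I'$ be the cores. We may assume that $I$ has $N$ nodes and $I'$ at most $N$. Let $K^*$ be the largest cardinality in either forest. Choose an odd $t$ that has at least $2N^2+2$ partitions into $\ell$ parts for each $\ell=2,\dots,K^*-1$. Next choose a large prime $p$, then $\mathcal Q$ from Lemma 8, and finally a large $e$. Put $r=tP$.

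*Step 1: free edge weights.* Define a polynomial in indeterminates $y_q$ by

$$H_{\mathcal G}(y)=\sum_{(\rho_v)}\prod_v\psi_v(\rho_v)\prod_{vv'}\sum_{q\in\mathcal Q}y_qV_q(\rho_v,\rho_{v'}),$$

with the same ranges as in (16). Let $q_1,\dots,q_E\in\mathcal Q$, and suppose that $\prod_is_i=\prod_i(r-q_i)$, where $1\le s_1,\dots,s_E\le r$. With $q^*=\max\mathcal Q$, we have

$$s_i\ge(r-q^*)^E/r^{E-1}\ge r-Eq^*.$$

So $\prod_i(X-(r-s_i))-\prod_i(X-q_i)$ has bounded integer coefficients and vanishes at $X=r$. For large $r$ it is the zero polynomial, and the $s_i$ are a permutation of the $r-q_i$.

The coefficient of $(\prod_i(r-q_i))^{k-1}$ in $Z_{\mathcal G}$ is consequently the coefficient of $\prod_iy_{q_i}$ in $H_{\mathcal G}$, multiplied by $\prod_vK_v/\prod_ia(r-q_i)$. Hence $H_{\mathcal G}$ and $H_{\mathcal G'}$ are proportional.

*Step 2: an exact identity.* Let $m_v(\lambda)$ count the vectors of length $K_v-1$ whose nonzero entries form the partition $\lambda$. Put

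$$G_v(\lambda)=\frac{m_v(\lambda)\,g_v(\lambda)}{K_v-1},\qquad F_{\mathcal G}(w)=\sum_{(\lambda_v)\in\Omega^I}\prod_vG_v(\lambda_v)\prod_{vv'}w_{\lambda_v\lambda_{v'}}.$$

Substitute the linear forms of Lemma 8 into $H_{\mathcal G}$. By Lemma 2, coefficientwise,

$$\frac{H_{\mathcal G}(y(w))}{\prod_v(K_v-1)\psi_v(tP)}=F_{\mathcal G}(w)+O(p^{P/2}),$$

since the edge weights lower the valuation of the error by at most $Ece$.

Both $F_{\mathcal G}$ and $F_{\mathcal G'}$ are $p$-integral, and in both the coefficient of $w_{(t)(t)}^E$ is $1$. Step 1 therefore gives $F_{\mathcal G}-F_{\mathcal G'}=O(p^{P/2})$. By Lemma 2, the coefficients of this difference have height at most $A^P$, with $A$ independent of $p$ and $e$. Taking $p>A^2$, we obtain

$$F_{\mathcal G}=F_{\mathcal G'}.\tag{A.5}$$

*Step 3: the core.* Assign distinct partitions $\lambda_v$ to the nodes of $I$, and consider the monomial $\prod_{vv'}w_{\lambda_v\lambda_{v'}}$. Since $I$ has no isolated nodes, a labeling of $I'$ producing this monomial uses all $N$ labels. It is therefore injective and defines a graph isomorphism from $I'$ to $I$.

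If all $\lambda_v$ have two parts, the monomial has a positive coefficient in $F_{\mathcal G}$, because $K_v\ge3$. So a graph isomorphism exists, and we use it to identify $I'$ with $I$. Primes will mark the quantities belonging to $\mathcal G'$. With $\Gamma$ the automorphism group of the graph $I$, (A.5) gives

$$\sum_{\sigma\in\Gamma}\prod_vG_{\sigma(v)}(\lambda_v)=\sum_{\sigma\in\Gamma}\prod_vG'_{\sigma(v)}(\lambda_v)\tag{A.6}$$

whenever the $\lambda_v$ are distinct.

To remove this restriction, consider the vectors $\mathbf u(\lambda)=(G_v(\lambda),G'_v(\lambda))_{v\in I}\in\mathbb Q^{2N}$. As long as deleting at most $N$ partitions lowers the dimension of their span, delete them. After at most $2N^2$ partitions have been deleted, we reach a set $\Omega_0$ whose span survives the deletion of any $N$ elements.

The difference of the two sides of (A.6) is multilinear in the $\mathbf u(\lambda_v)$. Any vector in the remaining span is a combination of vectors whose labels lie in $\Omega_0$ and avoid the other arguments. Replacing the arguments one at a time, we obtain (A.6) for all $(\lambda_v)\in\Omega_0^I$.

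By the choice of $t$, the set $\Omega_0$ contains at least two partitions with each number of parts from $2$ to $K^*-1$. In particular, no $G_v$ or $G'_v$ vanishes identically on it. By Lemma 9, we can change the identification by an automorphism so that $G'_v$ is proportional to $G_v$ on $\Omega_0$ for every $v$.

*Step 4: cardinalities and leaves.* We have $G_v(\lambda)>0$ exactly when $\lambda$ has at most $K_v-1$ parts. Hence $K_v=K'_v$.

Take $\lambda=(t-i,i)$ and $\mu=(t-j,j)$ in $\Omega_0$, with $0<i<j<t/2$. Since $m_v(\lambda)=m_v(\mu)$,

$$\frac{g_v(\lambda)}{g_v(\mu)}=\frac{g'_v(\lambda)}{g'_v(\mu)}.\tag{A.7}$$

The ratio $a(h+1)/a(h)=(1+1/h)^h$ is strictly increasing, so $a(\mu)<a(\lambda)$. By Lemma 2, the left side of (A.7) is congruent to $(a(\mu)/a(\lambda))^{d_v-1}$ modulo $p$, and likewise for the right side. Since $p$ is large in terms of $t$ and the forests, $d_v=d'_v$.

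The powers of $\theta$ in (A.7) now cancel. Thus $R=Q_{\Lambda_v}/Q_{\Lambda'_v}$ satisfies

$$R((t-i)X)\,R(iX)=R((t-j)X)\,R(jX)$$

at $X=P$. Only finitely many such equations can arise from the two forests and $t$, so for large $e$ the equation holds identically. Lemma 1(d) gives $R=1$.

Finally, $\Lambda_v$ and $\Lambda'_v$ have the same size, namely $d_v$ minus the degree of $v$ in the core. By Lemma 1(c), they are equal. The identification of the cores therefore extends to an isomorphism of $\mathcal G$ and $\mathcal G'$, contrary to the hypothesis. □

## REFERENCES

[1] J. Rissanen, "Fisher information and stochastic complexity," *IEEE Transactions on Information Theory*, vol. 42, no. 1, pp. 40–47, 1996.

[2] P. Grünwald, *The Minimum Description Length Principle*, MIT Press, 2007.

[3] Yu. M. Shtarkov, "Universal sequential coding of single messages," *Problems of Information Transmission*, vol. 23, no. 3, pp. 175–186, 1987.

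[4] T. Silander, J. Leppä-aho, E. Jääsaari, and T. Roos, "Quotient normalized maximum likelihood criterion for learning Bayesian network structures," in *Proceedings of AISTATS*, 2018.

[5] P. Kontkanen and P. Myllymäki, "A linear-time algorithm for computing the multinomial stochastic complexity," *Information Processing Letters*, vol. 103, no. 6, pp. 227–233, 2007.

[6] P. Kontkanen, H. Wettig, and P. Myllymäki, "NML computation algorithms for tree-structured multinomial Bayesian networks," *EURASIP Journal on Bioinformatics and Systems Biology*, Article ID 90947, 2007.

[7] T. Mononen and P. Myllymäki, "Computing the NML for Bayesian forests via matrices and generating polynomials," in *Proceedings of the IEEE Information Theory Workshop*, 2008.

[8] Y. Zou and T. Roos, "On model selection, Bayesian networks, and the Fisher information integral," *New Generation Computing*, vol. 35, pp. 5–27, 2017.

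[9] R. P. Stanley, "A symmetric function generalization of the chromatic polynomial of a graph," *Advances in Mathematics*, vol. 111, pp. 166–194, 1995.

[10] L. Lovász, "Operations with structures," *Acta Mathematica Academiae Scientiarum Hungaricae*, vol. 18, pp. 321–328, 1967.

[11] N. Koblitz, *p-adic Numbers, p-adic Analysis, and Zeta-Functions*, 2nd edition, Springer, 1984.

[12] W. Szpankowski, *Average Case Analysis of Algorithms on Sequences*, Wiley, 2001.

[13] E. Szemerédi, "On sets of integers containing no $k$ elements in arithmetic progression," *Acta Arithmetica*, vol. 27, pp. 199–245, 1975.

[14] J. Teräväinen, "On binary correlations of multiplicative functions," *Forum of Mathematics, Sigma*, vol. 6, e10, 2018.
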